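\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\es}{\epsilon_{stat}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf A Short Analysis of Projection-Free Algorithms\\ under Restricted Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Qu and Xu gave logarithmic gradient complexity bounds, valid down to statistical precision, for conditional gradient sliding and its variance-reduced version under restricted strong convexity. We give one short proof that covers both algorithms, for convex and non-convex losses, with their parameters. The distance term of the usual potential absorbs the variance. This removes the induction over inner iterations and the analysis of the objective at the extrapolated points. A single three-point inequality handles non-convexity and supplies a step missing from the original argument. Two of the original conclusions fail without an absolute constant factor, as we show by example, and we prove them with explicit constants.
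\end{abstract}

\section{Introduction}
A model with more parameters than observations can still be estimated if it is sparse, of low rank, or otherwise structured. A common estimator enforces the structure through a norm constraint:
\begin{equation}\label{prob}
\min_{\theta\in\Omega}\ f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),
\qquad \Omega=\{\theta:\varphi(\theta)\le\rho\}.
\end{equation}
For sets such as the nuclear norm ball, a linear oracle (LO), which minimizes a linear function over $\Omega$, is much cheaper than a projection. The Frank--Wolfe (FW) method \citep{fw} needs only this oracle, but it spends one gradient on every call.

Conditional gradient sliding (CGS) \citep{lz} and its variance-reduced version STORC \citep{hl} reuse each gradient for many LO calls. For strongly convex $f$, their gradient cost is logarithmic in the accuracy. High-dimensional losses usually have only \emph{restricted} strong convexity (RSC), and some are not convex. Theorems 1 and 2 of \citet{lqx} extend the logarithmic bounds to such losses. We give a simpler proof of these two theorems.

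\textbf{Related Work:}
The only proof of the two theorems that we know is the original one, which follows \citet{hl}. It bounds the variance by the objective gap at the extrapolated point $z_k$. It must therefore bound that gap, which takes a three-term relation between iterates and an inner induction nested in an outer one. For non-convex losses it convexifies each $f_i$, derives a second variance bound, and repeats the inductions.

Projected gradient descent under RSC was analyzed by \citet{anw} and \citet{lw}, and an accelerated proximal method for convex losses by \citet{tang}. In later work on sliding, \citet{chen} recover the STORC bounds under average smoothness, \citet{wei} trade more LO calls for fewer gradients, and \citet{pok} saves LO calls on strongly convex sets. The logarithmic bounds in these three papers assume that $f$ is strongly convex.

Several of our ingredients are known, although we derive them here. The cone inequality \eqref{cone} is a form of the one in \citet{anw}. The one-step estimate \eqref{step} is, for convex $f$, that of \citet{lz} and \citet{hl}. The bound on the FW gap is classical \citep{jaggi}. Bounding the variance by a squared distance is standard in non-convex variance reduction \citep{ay,ah,reddi}. Letting a convergence estimate control its own error terms is also a familiar device \citep{slb,ijll}. What we add is Lemma~\ref{geom}(b) and the way these pieces are combined.

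\textbf{Contributions:}
\begin{itemize}
\item We show that the total variance in an outer iteration is at most $1/16$ of the largest value of the potential. This one estimate replaces the inner induction, the bound on $f(z_k)$, and the convexified variance bound.
\item The accelerated step uses convexity only through a weighted sum of two linearization errors. We bound that sum directly from RSC, so one argument covers all four cases.
\item The argument never assumes that the iterates are still above statistical precision. It also shows that non-convex components with $L$-Lipschitz gradients need no larger batch than convex ones.
\end{itemize}

\section{Problem Setup}
We work in a finite-dimensional Euclidean space, with $\varphi$ a norm and $\rho>0$. For differentiable $h$, write
\[
B_h(y,x)=h(y)-h(x)-\inner{\nabla h(x)}{y-x},\qquad B=B_f .
\]
We call $h$ \emph{$L$-smooth} if $B_h(y,x)\le\frac L2\norm{y-x}^2$ for all $x,y$, and \emph{$l$-lower smooth} if $B_h(y,x)\ge-\frac l2\norm{y-x}^2$ for all $x,y$.

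\textbf{Restricted Strong Convexity.}
The loss satisfies RSC with parameters $\sigma>0$ and $\tau\ge0$ if, for $x,y\in\Omega$,
\begin{equation}\label{rsc}
B(y,x)\ge q(y-x),\qquad\text{where } q(v)=\frac\sigma2\norm v^2-\tau\varphi(v)^2 .
\end{equation}

\textbf{Decomposable regularizer.}
Fix subspaces $\M\subseteq\Mb$ with $\Mb\ne\{0\}$. Following \citet{nrwy}, $\varphi$ is \emph{decomposable} if $\varphi(u+v)=\varphi(u)+\varphi(v)$ whenever $u\in\M$ and $v\in\Mb^\perp$. The compatibility constant is $\phi=\sup_{0\ne v\in\Mb}\varphi(v)/\norm v$. Orthogonal projections are denoted by $\Pi$.

\textbf{Assumptions.}
We keep the hypotheses of \citet{lqx}. Each $f_i$ is $L$-smooth and $l$-lower smooth, with $l=0$ if all $f_i$ are convex. The loss satisfies \eqref{rsc}, the norm $\varphi$ is decomposable, and a minimizer $\hth$ of \eqref{prob} has $\varphi(\hth)=\rho$.

Each $\nabla f_i$ is then Lipschitz with constant $\Lambda=\max\{L,l\}$.\footnote{A convex $K$-smooth $h$ satisfies $\norm{\nabla h(x)-\nabla h(y)}^2\le K\inner{\nabla h(x)-\nabla h(y)}{x-y}$ \citep[Theorem 2.1.5]{nes}. Take $h=f_i+\frac\Lambda2\norm{\cdot}^2$ and $K=2\Lambda$, and expand.} If smoothness is given its usual meaning of an $L$-Lipschitz gradient, one can take $l\le L$, and so $\Lambda=L$.

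\subsection{Example: Matrix Regression}
The motivating example of \citet{lqx} is least-squares recovery of a low-rank $d\times d$ matrix, with $\varphi$ the nuclear norm. Suppose the design $Z\in\mathbb R^{n\times d^2}$ is observed with noise of covariance $\Sigma_w\succ0$. The bias-corrected loss has Hessian $\frac1nZ^TZ-\Sigma_w$, which has a negative eigenvalue when $n<d^2$. The analysis must therefore allow $f$ itself to be non-convex.

\section{Theoretical Results}
\textbf{Definition.}
Let $\theta^\star$ be the target parameter and $\Delta^\star=\hth-\theta^\star$. Put
\[
\hs=\sigma-16\tau\phi^2,\qquad
r=\varphi(\Pi_{\M^\perp}\theta^\star)+2\varphi(\Delta^\star)+\phi\norm{\Delta^\star},\qquad
\es^2=\frac{\tau r^2}{\hs},
\]
where $\hs$ is assumed positive. Let $D$ be the diameter of $\Omega$, let $F(x)=f(x)-f(\hth)$, and let $\delta_0>0$ be an upper bound on $F(\theta_0)$. Set
\[
C=1\ \text{ if $f$ is convex},\qquad C=65\ \text{ otherwise}.
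\]
A gradient evaluation means one evaluation of some $\nabla f_i$. We consider accuracies $0<\epsilon<\delta_0$, since $\theta_0$ meets any larger one. Logarithms inside $\cO(\cdot)$ are read as at least $1$.

\textbf{Parameter Specification.}
We use the parameters of \citet{lqx}, rounding counts up. With $\kappa=L/\hs$,
\begin{equation}\label{par}
N=\lceil8\sqrt\kappa\,\rceil,\qquad
\gamma_k=\frac2{k+1},\qquad
\beta_k=\frac{3L}k,\qquad
\eta_{t,k}=\frac{8\kappa\delta_02^{-t}}{Nk}.
\end{equation}
With $\tilde L=(L+l)(1+l/\hs)$, the batch size of STORC is
\begin{equation}\label{batch}
m=\lceil5200NL/\hs\rceil\ \text{ if all $f_i$ are convex},\qquad
m=\lceil8000N\tilde L/\hs\rceil\ \text{ otherwise}.
\end{equation}

\begin{algorithm}[ht]
\caption{Conditional Gradient Sliding (CGS)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\theta_0\in\Omega$ and the parameters \eqref{par}
\FOR{$t=1,2,\dots$}
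\STATE $x_0=y_0=\theta_{t-1}$
\FOR{$k=1,\dots,N$}
\STATE $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$ and $\nabla_k=\nabla f(z_k)$
\STATE $g(x)=\inner{\nabla_k}{x}+\frac{\beta_k}2\norm{x-x_{k-1}}^2$
\STATE Run FW on $g$ from $x_{k-1}$. Let $x_k$ be its first iterate with $\max_{x\in\Omega}\inner{\nabla g(x_k)}{x_k-x}\le\eta_{t,k}$
\STATE $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$
\ENDFOR
\STATE $\theta_t=y_N$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, step $j=0,1,\dots$ of FW moves its iterate $w_j$ toward a minimizer of $\inner{\nabla g(w_j)}{\cdot}$ over $\Omega$. It uses step size $2/(j+2)$ or exact line search.

\begin{theorem}\label{cgs}
Under the assumptions above, let $\epsilon\ge C\hs\es^2$. Then CGS finds $\theta_t$ with $F(\theta_t)\le\epsilon$ using
\[
\cO\Big(n\sqrt{\frac L{\hs}}\log\frac{\delta_0}\epsilon\Big)
\]
gradient evaluations and
\begin{equation}\label{lo}
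\cO\Big(\frac{LD^2}\epsilon+\sqrt{\frac L{\hs}}\log\frac{\delta_0}\epsilon\Big)
\end{equation}
LO calls. Moreover, every iterate satisfies
\begin{equation}\label{dist}
\norm{\theta_t-\hth}^2\le\frac{2F(\theta_t)}{\hs}+16\es^2 .
\end{equation}
In particular, $F(\theta_t)\le\hs\es^2$ implies $\norm{\theta_t-\hth}^2\le18\es^2$.
\end{theorem}

\textbf{Remarks:}
The complexity bounds are those of \citet{lqx}, and so is the range of $\epsilon$ for convex $f$. Their statements have $1$ in place of the constants $65$ and $18$. Appendix~\ref{examples} shows that the value $1$ is false in both places. We have not optimized the replacements.

\medskip
STORC computes $\nabla f(y_0)$ once per outer iteration and runs Algorithm~\ref{alg} with
\[
\nabla_k=\nabla f(y_0)+\frac1m\sum_{j\in J}\big(\nabla f_j(z_k)-\nabla f_j(y_0)\big).
\]
Here $J$ is a fresh sample of $m$ independent uniform indices.

\begin{theorem}\label{storc}
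Under the same assumptions, let $\epsilon\ge C\hs\es^2$. Then STORC with \eqref{par} and \eqref{batch} finds $\theta_t$ with $\E F(\theta_t)\le\epsilon$. The number of gradient evaluations is
\begin{align*}
\text{convex }f_i:&\qquad\cO\Big(\Big(n+\frac{L^2}{\hs^2}\Big)\log\frac{\delta_0}\epsilon\Big),\\
\text{non-convex }f_i:&\qquad\cO\Big(\Big(n+\frac{\tilde LL}{\hs^2}\Big)\log\frac{\delta_0}\epsilon\Big).
\end{align*}
The LO bound \eqref{lo} and the distance bound \eqref{dist} also hold.
\end{theorem}

\textbf{Remarks:}
The proof needs only
\begin{equation}\label{mmin}
m\ge\frac{1800N\Lambda^2}{L\hs}.
\end{equation}
The smallest such $m$ gives $\cO\big((n+\Lambda^2/\hs^2)\log(\delta_0/\epsilon)\big)$ gradient evaluations. When $l=L$, this lowers the term $\tilde LL/\hs^2$ from order $\kappa^3$ to order $\kappa^2$. For strongly convex $f$, that order already appears in \citet{chen}.

\section{Conclusions}
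The guarantees for CGS and STORC under RSC follow from one geometric lemma and one telescoping sum. Non-convexity of $f$ changes only the constant in the attainable precision. Non-convexity of the components enters only through the Lipschitz constant of their gradients.

\newpage
\appendix
\begin{center}\textbf{\LARGE Supplemental Material}\end{center}

\section{Proof overview}
Write $s=\tau r^2=\hs\es^2$. Put $b=0$ if $f$ is convex and $b=48s$ otherwise. For a nonzero $v\in\Mb\cap\Omega$, smoothness and RSC give
\[
\tfrac L2\norm v^2\ge B(v,0)\ge(\tfrac\sigma2-\tau\phi^2)\norm v^2\ge\tfrac{\hs}2\norm v^2 .
\]
Hence $\kappa\ge1$ and $64\kappa\le N^2\le81\kappa$. The first lemma contains everything else we need from RSC.

\begin{lemma}\label{geom}
Let $x,y\in\Omega$, $\gamma\in[0,1]$ and $z=(1-\gamma)y+\gamma x$. Then
\begin{enumerate}
\item[(a)] $\frac{\hs}2\norm{x-\hth}^2\le F(x)+8s$;
\item[(b)] $(1-\gamma)B(y,z)+\gamma B(\hth,z)\ge-\gamma b$.
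\end{enumerate}
\end{lemma}

The usual accelerated analysis discards each of the two terms in (b) by convexity. The non-convex argument of \citet{lqx} accounts for the second term but not for the first. The difficulty is that decomposability controls displacements from $\hth$, and $y-z$ is not one. We get around this by bounding the two terms together.

The second lemma describes one outer iteration. Let $e_t=\E F(\theta_t)$; for CGS the expectation can be dropped.

\begin{lemma}\label{epoch}
For CGS, and for STORC with any batch size satisfying \eqref{mmin},
\[
e_t\le\tfrac1{10}e_{t-1}+\tfrac4{15}\delta_02^{-t}+\tfrac45Cs .
\]
\end{lemma}

Both theorems follow by solving this recursion and counting oracle calls.

\section{Proof of Lemma \ref{geom}}
\begin{proof}
The seminorm $\psi(v)=\varphi(\Pi_{\Mb^\perp}v)$ satisfies $\varphi(v)\le\phi\norm v+\psi(v)$ for all $v$. Let $p=x-\hth$ and $u=\Pi_\M\theta^\star$. Then $\varphi(\hth-u)\le r$, so $\rho=\varphi(\hth)\le\varphi(u)+r$. By decomposability,
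\[
\varphi(u)+\psi(p)=\varphi(u+\Pi_{\Mb^\perp}p)
=\varphi\big(x-(\hth-u)-\Pi_{\Mb}\,p\big)\le\rho+r+\phi\norm p .
\]
Therefore
\begin{equation}\label{cone}
\psi(p)\le\phi\norm p+2r ,
\end{equation}
and the same holds for $p'=y-\hth$.

(a) By \eqref{cone}, $\varphi(p)^2\le(2\phi\norm p+2r)^2\le8\phi^2\norm p^2+8r^2$. Optimality of $\hth$ gives $\inner{\nabla f(\hth)}{p}\ge0$. Hence $F(x)\ge B(x,\hth)\ge q(p)\ge\frac{\hs}2\norm p^2-8s$.

(b) For convex $f$, both terms are nonnegative. In general, set
\[
v_1=z-\hth=\gamma p+(1-\gamma)p',\qquad v_2=\sqrt{\gamma(1-\gamma)}\,(p-p').
\]
Since $y-z=-\gamma(p-p')$ and $q(cv)=c^2q(v)$, RSC bounds the left side of (b) below by $\gamma\,[q(v_1)+q(v_2)]$. Expanding the squares gives
\[
S^2:=\norm{v_1}^2+\norm{v_2}^2=\gamma\norm p^2+(1-\gamma)\norm{p'}^2 .
\]
By Cauchy--Schwarz, both $\gamma\norm p+(1-\gamma)\norm{p'}$ and $\sqrt{\gamma(1-\gamma)}\,(\norm p+\norm{p'})$ are at most $S$. Also $\sqrt{\gamma(1-\gamma)}\le\frac12$. So \eqref{cone} and the triangle inequality give $\psi(v_i)\le\phi S+2r$ for $i=1,2$. Cauchy--Schwarz with $\frac12+\frac13+\frac16=1$ now yields
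\[
\varphi(v_i)^2\le(\phi\norm{v_i}+\phi S+2r)^2\le2\phi^2\norm{v_i}^2+3\phi^2S^2+24r^2 .
\]
Adding the two bounds,
\[
q(v_1)+q(v_2)\ge\tfrac\sigma2S^2-\tau(8\phi^2S^2+48r^2)=\tfrac{\hs}2S^2-48s\ge-48s .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{epoch}}
\begin{proof}
Fix $t$. With $A_k=k(k+1)/2$, define
\[
\Phi_k=\E\Big[A_kF(y_k)+\frac{3L}2\norm{x_k-\hth}^2\Big],\qquad P=\max_{0\le k\le N}\Phi_k .
\]
All iterates lie in the compact set $\Omega$. Thus $P$ is finite and both terms of $\Phi_k$ are nonnegative.

\textbf{One step.}
Let $d_k=x_k-x_{k-1}$ and $\xi_k=\nabla f(z_k)-\nabla_k$. Let $\ell=F-B(\cdot,z_k)$, the linearization of $F$ at $z_k$. Since $y_k-z_k=\gamma_kd_k$, smoothness gives
\begin{align*}
F(y_k)&\le\ell(y_k)+\tfrac{L\gamma_k^2}2\norm{d_k}^2\\
&=(1-\gamma_k)\ell(y_{k-1})+\gamma_k\ell(\hth)+\gamma_k\inner{\nabla f(z_k)}{x_k-\hth}+\tfrac{L\gamma_k^2}2\norm{d_k}^2 .
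\end{align*}
By Lemma~\ref{geom}(b), the first two terms total at most $(1-\gamma_k)F(y_{k-1})+\gamma_kb$. Multiply by $A_k$, using $A_k(1-\gamma_k)=A_{k-1}$, $A_k\gamma_k=k$ and $A_k\gamma_k^2\le2$:
\[
A_kF(y_k)\le A_{k-1}F(y_{k-1})+kb+k\inner{\nabla_k+\xi_k}{x_k-\hth}+L\norm{d_k}^2 .
\]
The stopping rule gives $\inner{\nabla_k+\beta_kd_k}{x_k-\hth}\le\eta_{t,k}$. As $k\beta_k=3L$, this reads
\[
k\inner{\nabla_k}{x_k-\hth}\le k\eta_{t,k}+\tfrac{3L}2\big(\norm{x_{k-1}-\hth}^2-\norm{x_k-\hth}^2-\norm{d_k}^2\big).
\]
Young's inequality gives
\[
k\inner{\xi_k}{x_k-\hth}\le k\inner{\xi_k}{x_{k-1}-\hth}+\tfrac{k^2}{2L}\norm{\xi_k}^2+\tfrac L2\norm{d_k}^2 .
\]
Add the last three displays; the terms in $\norm{d_k}^2$ cancel. Since $\xi_k$ has mean zero given the past, taking expectations leaves
\begin{equation}\label{step}
\Phi_k\le\Phi_{k-1}+kb+k\eta_{t,k}+\frac{k^2}{2L}\E\norm{\xi_k}^2 .
\end{equation}

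\textbf{Variance.}
For CGS, $\xi_k=0$. For STORC, given the past, $-\xi_k$ is the average of $m$ independent centered copies of $\nabla f_j(z_k)-\nabla f_j(x_0)$. Hence
\[
\E\norm{\xi_k}^2\le\frac{\Lambda^2}m\,\E\norm{z_k-x_0}^2 .
\]
By the definition of $P$, we have $\E\norm{x_i-\hth}^2\le\frac{2P}{3L}$ for $0\le i\le N$. The same bound holds for $z_k$, because it is a convex combination of $x_0,\dots,x_{k-1}$ with deterministic weights. So $\E\norm{z_k-x_0}^2\le\frac{8P}{3L}$. With \eqref{mmin} and $N^2\le81\kappa$, this gives
\begin{equation}\label{noise}
\sum_{k=1}^N\frac{k^2}{2L}\E\norm{\xi_k}^2
\le\frac{4N^3\Lambda^2}{3L^2m}P
\le\frac{4\cdot81}{3\cdot1800}P
\le\frac P{16}.
\end{equation}

\textbf{Summation.}
Sum \eqref{step} up to an index at which $\Phi_k=P$. The error terms are nonnegative, so their sums may be extended to $N$. By \eqref{par} and \eqref{noise},
\[
\tfrac{15}{16}P\le\Phi_0+8\kappa\delta_02^{-t}+A_Nb .
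\]
Here $P\ge A_Ne_t$, and $\Phi_0\le3\kappa(e_{t-1}+8s)$ by Lemma~\ref{geom}(a). Dividing by $\frac{15}{16}A_N\ge30\kappa$ gives
\[
e_t\le\tfrac1{10}(e_{t-1}+8s)+\tfrac4{15}\delta_02^{-t}+\tfrac{16}{15}b .
\]
Finally, $\frac8{10}s+\frac{16}{15}b=\frac45Cs$ for both values of $b$.
\end{proof}

\section{Proof of Theorem \ref{cgs} and Theorem \ref{storc}}
\begin{proof}
Both batch sizes in \eqref{batch} satisfy \eqref{mmin}. In the first case $\Lambda=L$. In the second, $\hs\le L$ gives $\tilde L\ge(L+l)^2/L\ge\Lambda^2/L$.

Starting from $e_0\le\delta_0$, Lemma~\ref{epoch} gives by induction
\[
e_t\le\delta_02^{-t}+\tfrac89Cs ,
\]
because $\frac2{10}+\frac4{15}\le1$ and $\frac1{10}\cdot\frac89+\frac45=\frac89$. Since $\epsilon\ge Cs$, we have $e_T\le\epsilon$ at $T=\lceil\log_2(9\delta_0/\epsilon)\rceil$. The distance bound \eqref{dist} is Lemma~\ref{geom}(a).

\textbf{Gradient Complexity.}
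CGS uses $TNn$ evaluations and STORC uses $T(n+2Nm)$. Substituting $N\le9\sqrt\kappa$ and the value of $m$ gives the stated bounds, including the one after \eqref{mmin}.

\textbf{LO Complexity.}
We include the standard FW count. Fix a subproblem and put
\[
H=\beta_kD^2,\qquad h_j=g(w_j)-\min_\Omega g,\qquad G_j=\max_{x\in\Omega}\inner{\nabla g(w_j)}{w_j-x}.
\]
Under either step rule, $h_{j+1}\le h_j-\frac2{j+2}G_j+\frac{2H}{(j+2)^2}$. Multiplying by $A_{j+1}$,
\[
A_{j+1}h_{j+1}\le A_jh_j+(j+1)(h_j-G_j)+H .
\]
Convexity of $g$ gives $h_j\le G_j$. Hence $A_jh_j\le jH$, that is, $(j+1)h_j\le2H$ for $j\ge1$. Suppose the stopping test fails at $w_0,\dots,w_K$, with $K\ge1$. Summing the last display over $1\le j\le K$ gives
\[
\frac{K^2}2\,\eta_{t,k}\le\sum_{j=1}^K(j+1)G_j\le h_1+3KH\le4KH .
\]
The subproblem therefore takes at most $2+8H/\eta_{t,k}=2+3\hs ND^22^t/\delta_0$ LO calls. Now sum over $k\le N$ and $t\le T$. Since $\hs N^2\le81L$ and $2^T\le18\delta_0/\epsilon$, the total is $2NT+\cO(LD^2/\epsilon)$, which is \eqref{lo}.
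\end{proof}

\section{Why the two constants cannot equal one}\label{examples}
The proofs above do not use this section. On $\mathbb R^2$, take
\[
\varphi(u,v)=|u|+\tfrac1{16}|v|,\qquad\rho=1,\qquad\M=\Mb=\{0\}\times\mathbb R,\qquad\theta^\star=(1,0).
\]
Let $n=1$, so that STORC coincides with CGS. Both losses below are minimized over $\Omega$ at $\hth=(1,0)$. Both satisfy the assumptions with $L=\frac32$, $\sigma=\frac12$ and $\tau=1$. Thus $\phi=\frac1{16}$, $\hs=\frac7{16}$, $r=1$, $\es^2=\frac{16}7$ and $\hs\es^2=1$.

\textbf{Non-convex precision.}
Let $f(u,v)=\frac14(u^2+v^2)-u^2-u$, with $l=\frac32$, and let $\theta_0=(-1,0)$. Then $\nabla f(\theta_0)=(\frac12,0)$, so $\max_{x\in\Omega}\inner{\nabla f(\theta_0)}{\theta_0-x}=0$. Every subproblem is solved exactly at $\theta_0$, and the algorithm never moves. Hence $F(\theta_t)=2>\hs\es^2$ for all $t$.

\textbf{Distance bound.}
Let $f(\theta)=\frac14\norm{\theta-(1,0)}^2$ and $\theta_0=(0,\frac32)$. If $\delta_0$ is large enough, the stopping test accepts $\theta_0$ throughout the first outer iteration, so $\theta_1=\theta_0$. Then $F(\theta_1)=\frac{13}{16}\le\hs\es^2$, but $\norm{\theta_1-\hth}^2=\frac{13}4>\es^2$.

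\end{document}
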